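# Basis-Blind Compression of Sparse Signals in Batches

Claude

*Autonomous unpublished manuscript*

**[Must an encoder that ignores the sparsifying basis choose between wasted bits and intractable decoding?]**

Describing an arbitrary $K$-sparse vector in the unit ball of $\mathbb R^N$ to a small error $\varepsilon$ takes about $K\log(N/K)+K\log(1/\varepsilon)$ bits. When only the decoder knows the sparsifying basis, existing worst-case guarantees for tractable decoders involve the product of these logarithms. We show that their sum is attainable in polynomial time if a polylogarithmic number of signals are coded together. The signals may have unrelated supports, amplitudes, and bases. Uniform scalar quantization of suitable random measurements comes within a constant factor. A second code, for small $\varepsilon$, comes within $8+\frac12\log_2\ln(eN/K)$ bits per nonzero coefficient of the best code that knows the basis. It extends to every signal model whose posterior mean the decoder can compute. Both codes use shared randomness and real arithmetic. Error is averaged over the batch, and each fixed batch is decoded with any prescribed constant probability below one.

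## BACKGROUND

### BITS FOR SPARSE SIGNALS

Let $x=Vu$, where $V$ is orthogonal, $\|u\|\le1$, and $u$ has at most $K$ nonzero entries. An encoder that knows $V$ can name the support and quantize the values. Up to $O(K)$, this takes

$$B_*=\log_2\binom NK+K\log_2(1/\varepsilon)\tag{1}$$

bits. We call an encoder *blind* if it does not use $V$.

Goyal, Fletcher, and Rangan [1] asked how close a blind encoder can come to an informed one. In their experiments, scalar quantization of random measurements with standard decoders multiplied the required rate by about four. They also explained why Wyner–Ziv coding [2], or dithered quantization with Slepian–Wolf coding across many signals, should lose only an additive amount. Those methods came without tractable decoders, and implementing them was left as an open problem.

### TRACTABLE DECODERS SO FAR

Boufounos [3] obtained exponentially decaying error for sparse signals from periodic quantizers and consistent reconstruction, which is a nonconvex search. With tractable decoders, Baraniuk et al. [4] use $O(K\log(N/K)\log(1/\varepsilon))$ bits and an encoder that runs a sparse recovery algorithm. Saab, Wang, and Yılmaz [5] use $O(K\log N\log(1/\varepsilon))$ bits and a blind encoder. Each extra bit of accuracy thus costs a logarithmic factor more than in (1). See [6] for a survey.

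This factor can be avoided with more knowledge. Measurements designed in the sparsifying basis allow fast recovery from $O(K)$ values [7]. Spatial coupling [8], [9] needs about $K$ measurements when $K$ is proportional to $N$ and the limiting distribution of the coefficients is known. We know of no earlier blind code with polynomial-time decoding that attains even the order of (1) for arbitrary sparse signals.

## CODING ACROSS SIGNALS

The following picture motivates our codes. A tractable decoder works from coarse scales to fine ones. Halving the error costs about one bit for each coefficient already found, and about $\log_2(N/K)$ bits for each coefficient that first becomes visible. A blind encoder cannot tell at which scale the coefficients will appear, so it pays for all of them at every scale.

Yet each coefficient appears only once. If many signals are staggered at random along the scale axis, their demands average out, and the total demand at each stage becomes predictable. Diagonal layering plays a similar role in multiantenna communication [10].

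Table 1 previews the results. Throughout, $\Gamma=\ln(eN/K)$.

**[TABLE 1] BITS PER SIGNAL FOR ERROR $\varepsilon$ AT A FIXED FAILURE PROBABILITY.**

| Scheme | Blind | Signals coded together | Bits per signal |
|---|---|---|---|
| Adaptive thresholds [4] | no | 1 | $O(K\Gamma\log(1/\varepsilon))$ |
| Sigma-delta with encoding [5] | yes | 1 | $O(K\log N\log(1/\varepsilon))$ |
| Theorem 1, any fixed $\eta\in(0,1]$ | yes | $O_\eta(\Gamma\log 2\Gamma)$ | $(1+\eta)K\log_2(1/\varepsilon)+O_\eta(K\Gamma)$ |
| Theorem 3(a) | yes | $\mathrm{polylog}(N/\varepsilon)$ | $B_*+K(4+\frac12\log_2\Gamma)$ |
| Any code, if $\varepsilon^2\le1/(16\Gamma)$ | either | any | at least $B_*-4K$ |

In [4] and [5], one random matrix works for all admissible signals at once. Our guarantees hold for each batch fixed in advance.

### MODELING ASSUMPTIONS

Fix $1\le K\le N$, $\varepsilon\in(0,1]$, and $p\in(0,1/2]$. A *sparse batch* consists of $x_t=V_tu_t$ for $t=1,\dots,n$, where each $V_t$ is orthogonal and each $u_t$ is $K$-sparse with $\|u_t\|\le1$. The decoder knows the $V_t$. The encoder and decoder share randomness that is independent of the batch, and there is no feedback.

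A code *achieves* $(\varepsilon,p)$ if, for every sparse batch,

$$\Pr\Big(\frac1n\sum_t\|\hat x_t-x_t\|^2>\varepsilon^2\Big)\le p .$$

Messages have fixed length. Real arithmetic, elementary functions, and draws of uniform or Gaussian variables have unit cost. The constants $C$ and $c$, and those in $O(\cdot)$, are absolute and may change from line to line. We write $Z$, with or without decorations, for a standard Gaussian vector. Symbols introduced inside a proof are local to it.

## ANALYSES

### RANDOM GAINS WITH ORDINARY QUANTIZATION

The simplest way to stagger signals is to amplify them by different amounts. Fix $\eta\in(0,1]$ and let

$$W=\lceil C\eta^{-4}\ln(eN/(\eta K))\rceil,\qquad M=\lfloor(1+\eta)nK\rfloor .$$

Draw gains $\gamma_t$ independently and uniformly from $\{1,2,4,\dots,2^{W-1}\}$. Let the $M$-by-$N$ matrices $\Phi_t$ have independent $\mathcal N(0,1/M)$ entries. The encoder measures

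$$y=\sum_{t=1}^n\gamma_t\Phi_tx_t\tag{2}$$

and rounds each entry to the nearest multiple of $\Delta=\varepsilon\eta\sqrt n/(64\sqrt M)$. Each entry of the result $\hat y$ is coded separately.

### THEOREM 1

*Let the constant in $W$ be large enough, and let $n\ge W\log_2(2W/p)$. The blind encoder (2) achieves $(\varepsilon,p)$ with at most*

$$(1+\eta)K\big(\log_2(1/\varepsilon)+2W\big)$$

*bits per signal. Its decoder solves at most $W+\log_2(1/\varepsilon)+2$ linear programs of size polynomial in $nN$.*

Regular quantizers therefore recover the informed encoder's 6 dB per bit, up to a factor $1+\eta$, using only $(1+\eta)K$ measurements per signal. The impossibility theorem in [1] concerns exact recovery of the sparsity pattern, which we do not attempt.

Exponential power profiles are known to help greedy decoders [11], [12]. Our decoder is a form of iterative support detection [13], [14]. The random gains create the profile that it needs without any access to the coefficients.

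### PROOF OF THEOREM 1

Put $k=nK$, $w=(\gamma_1u_1,\dots,\gamma_nu_n)$, and $A=[\Phi_1V_1,\dots,\Phi_nV_n]$. Then $y=Aw$, and $A$ has independent $\mathcal N(0,1/M)$ entries. Fix a nonrandom set $S_0$ of size $k$ containing the support of $w$. Let

$$\ell=24k/W,\qquad m=\lceil(600/\eta)^2\ell\rceil .$$

*Step 1: no scale is crowded.* We show that, with probability at least $1-p/2$,

$$\sum_{i:\,|w_i|\le2\theta}|w_i|\le\ell\theta\quad\text{for all }\theta=2^j,\ j\in\mathbb Z.\tag{3}$$

Divided by $\theta$, the left side is a sum of $n$ independent variables in $[0,2K]$, one per signal. Let $\mu_\theta$ be its mean. For any $a>0$, the numbers $2^ja$ that do not exceed 2 sum to at most 4. Hence $\mu_\theta\le4k/W$ and $\sum_\theta\mu_\theta\le4k$.

Chernoff's inequality bounds the probability of failure at $\theta$ by

$$(e\mu_\theta/\ell)^{\ell/2K}\le(e\mu_\theta/\ell)\,2^{1-12n/W}.$$

Summing over $\theta$ gives at most $W2^{-12n/W}\le p/2$.

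*Step 2: conditioning near the support.* Write $\Lambda=\ln(eN/(\eta K))$. We have $2m/k\le a\eta^2/\Lambda$, where $a\to0$ as the constant in $W$ grows. It follows that

$$2m\ln(enN/2m)\le a\eta^2k\,(3+\ln(1/a)).$$

Choose the constant so that this is at most $\eta^2k/1024$ and so that $2m+1\le\eta k/2$.

The singular values of $q\le M$ fixed columns of $A$ lie within $\sqrt{q/M}+\tau$ of 1, except with probability $2e^{-M\tau^2/2}$ [15]. For $q\le k+2m$ we have $\sqrt{q/M}\le1-\eta/8$. Take $\tau=\eta/16$ and a union bound over at most $(enN/2m)^{2m}$ sets. Except with probability $2e^{-\eta^2k/1024}\le p/2$,

$$\tfrac{\eta}{16}\|h\|\le\|Ah\|\le3\|h\|\tag{4}$$

for every $h$ with at most $2m$ nonzero entries outside $S_0$. Assume (3) and (4) from now on.

*Step 3: the decoder.* Start with $z=0$ and the least power of two $\theta$ with $\theta\sqrt\ell\ge2^W\sqrt n$. While $\theta\sqrt\ell\ge\varepsilon\sqrt n$, set $S=\{i:|z_i|>\theta\}$, compute

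$$z^+\in\arg\min\big\{\|v_{S^c}\|_1:\ \|Av-\hat y\|_\infty\le\Delta/2\big\},$$

and replace $(z,\theta)$ by $(z^+,\theta/2)$.

We prove by induction that $\|z-w\|\le\theta\sqrt\ell$. This holds at the start. Suppose that it holds before an iteration. Every index in $S\setminus S_0$ has error above $\theta$, so $|S\setminus S_0|\le\ell\le m$.

If $i\notin S$ and $|w_i|>2\theta$, then $|z_i-w_i|\ge|w_i|/2>\theta$. Thus $|w_i|\le2|z_i-w_i|^2/\theta$, and these entries contribute at most $2\ell\theta$ to $\|w_{S^c}\|_1$. With (3), this gives $\|w_{S^c}\|_1\le3\ell\theta$.

Let $h=z^+-w$. Since $w$ is feasible and vanishes outside $S_0$,

$$\|Ah\|\le\Delta\sqrt M,\qquad \|h_{(S\cup S_0)^c}\|_1\le3\ell\theta .$$

As in [16], sort the entries of $h$ outside $S\cup S_0$ by decreasing magnitude and cut them into blocks of size $m$. The Euclidean norms of all blocks after the first sum to at most $b=3\ell\theta/\sqrt m$. Apply the upper bound in (4) to those blocks and the lower bound to the rest of $h$. This yields

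$$\|h\|\le\frac{16\Delta\sqrt M+49b}{\eta}\le\frac{\varepsilon\sqrt n}{4}+\frac{\theta\sqrt\ell}{4}\le\frac{\theta\sqrt\ell}2,$$

which completes the induction.

The loop ends within the stated number of iterations, with $\|z-w\|<\varepsilon\sqrt n$. Output $\hat x_t=V_tz^{(t)}/\gamma_t$, where $z^{(t)}$ is the part of $z$ belonging to signal $t$. The error bound follows because $\gamma_t\ge1$.

*Step 4: the bits.* By (4), $\|y\|\le3\cdot2^W\sqrt n$. The integer vector $\hat y/\Delta$ therefore has $\ell_1$ norm at most $M2^r$, where $r=W+\lceil\log_2(1/(\varepsilon\eta))\rceil+8$. Code each entry by its sign, its $r$ low bits, and its remaining quotient in unary. The total is at most

$$M(r+3)\le M\big(\log_2(1/\varepsilon)+2W\big)$$

bits. Pad or truncate the message to length $M(r+3)$. ∎

### AN ENCODER WITH NO MODEL

To get the right constant on both terms of (1), we solve a more general problem. Let the decoder's model be any probability measure $Q$ on $\mathbb R^N$. Its *denoiser* at precision $s>0$ is the posterior mean

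$$f_Q(y,s)=\frac{\int z\,e^{-s\|y-z\|^2/2}\,Q(dz)}{\int e^{-s\|y-z\|^2/2}\,Q(dz)} .$$

Define the cost of a signal $x$ at noise level $\sigma$ as the relative entropy, in nats,

$$L_Q(x)=D\big(\mathcal N(x,\sigma^2\mathrm{Id})\,\big\|\,Q*\mathcal N(0,\sigma^2\mathrm{Id})\big).\tag{5}$$

An encoder that knows $Q$ can convey a sample of $x+\sigma Z$ in $L_Q(x)$ nats on average, up to a logarithmic term [17]. Diffusion-based compression [18] follows this plan, with the denoiser running at both ends. The next theorem attains the same cost in polynomial time with no model at the encoder.

### THEOREM 2

*Let $\sigma\in(0,1]$, $\delta,p\in(0,1/2]$, and $B,\kappa\ge1$. Suppose that*

$$n\ge\kappa\Big(\frac{\ln(e/\sigma)}{\delta p}\Big)^{C}.$$

*There is an encoder with shared randomness, depending only on $(N,n,\sigma,B,\delta,p)$, that sends at most $(1+\delta)nB$ nats and has the following property. Let $x_1,\dots,x_n$ be any vectors in the unit ball, and let $Q_1,\dots,Q_n$ be any models with*

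$$\sum_tL_{Q_t}(x_t)\le nB,\qquad\max_tL_{Q_t}(x_t)\le\kappa B .$$

*A decoder with access to the denoisers $f_{Q_t}$ produces an output whose law is within total variation $p$ of that of $(x_t+\sigma Z_t)_{t\le n}$, with the $Z_t$ independent. Encoding and decoding take a number of operations and denoiser calls polynomial in $n$, $N$, and $B$.*

The signals need not be drawn from the models. The encoder is told only the total budget, and not how it divides among signals or scales.

The proof uses two lemmas. The first shows that (5) controls the denoising error accumulated over all scales. Its first-moment bound is the known relation between relative entropy and mismatched estimation [19].

### LEMMA 1

*Let $\Xi_s$ be standard Brownian motion in $\mathbb R^N$, and put $Y_s=x+\Xi_s/s$. Suppose that $L=L_Q(x)<\infty$ and $0<s_0<\sigma^{-2}$. Then*

$$\mathcal E=\frac12\int_{s_0}^{\sigma^{-2}}\|f_Q(Y_s,s)-x\|^2\,ds$$

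*satisfies $\mathrm E[\mathcal E]\le L$ and $\mathrm E[\mathcal E^2]\le C(L+1)^2$.*

The second lemma conveys a Gaussian observation at a cost set by the error of a prediction that only the decoder has.

### LEMMA 2

*Let $\delta,p\in(0,1/2]$ and $I\ge(\delta p)^{-C}$. In every dimension $d$ there is a code with shared randomness and at most $(1+\delta)I$ nats such that the following holds. If the encoder has $X\in\mathbb R^d$ and the decoder has $\hat X$ with $\frac12\|X-\hat X\|^2\le I$, then the decoder's output is within total variation $p$ of $\mathcal N(X,\mathrm{Id})$. Both ends run in time polynomial in $d$ and $I$.*

The lemmas are proved in "Denoising Error Across Scales" and "Sending a Gaussian Observation."

### PROOF OF THEOREM 2

*Step 1: levels.* Let $s_j=\sigma^{-2}(1+\delta)^{j-H}$ for $0\le j\le H$, where $H$ is the least positive integer that makes $s_1\le\delta$. Put $d_1=s_1$ and $d_j=s_j-s_{j-1}$ for $j\ge2$.

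First consider an ideal experiment in which the decoder receives independent observations

$$O_{tj}=\sqrt{d_j}\,x_t+Z_{tj},\qquad j=1,\dots,H .$$

Its output $\sigma^2\sum_j\sqrt{d_j}\,O_{tj}$ has the required law. More generally, the first $j$ observations give the values at $s_1,\dots,s_j$ of a process $sY_{t,s}=sx_t+\Xi_{t,s}$. Using private Brownian bridges, the decoder can sample this process at any times up to $s_j$.

*Step 2: predictions.* Let $\bar x_{t1}=0$. For $j\ge2$, let $\bar x_{tj}$ be the average of $f_{Q_t}(Y_{t,s},s)$ over $s\in[s_{j-2},s_{j-1}]$. This interval has length $d_j/(1+\delta)$. Set $c_{tj}=\frac12d_j\|x_t-\bar x_{tj}\|^2$. Jensen's inequality gives

$$\sum_jc_{tj}\le\delta/2+(1+\delta)\mathcal E_t,\tag{6}$$

where $\mathcal E_t$ is the quantity in Lemma 1 for signal $t$.

The decoder approximates $\bar x_{tj}$ by the average $\hat x_{tj}$ over $n$ independent uniform times in the same interval, with $\hat x_{t1}=0$. Given the path, the variance of one such sample is at most its mean squared distance from $x_t$. Hence

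$$\mathrm E\Big[\sum_{t,j}\tfrac12d_j\|\hat x_{tj}-\bar x_{tj}\|^2\Big]\le\frac{1+\delta}{n}\sum_t\mathrm E[\mathcal E_t]\le2B.\tag{7}$$

*Step 3: staggering.* Let $T=\lceil H/\delta\rceil$. Give each signal an independent shared start time $\tau_t$, uniform on $\{1,\dots,T\}$. Assign level $j$ of signal $t$ to slot $\tau_t+j-1$. There are at most $(1+\delta)T$ slots.

Let $X_i$ be the concatenation of the vectors $\sqrt{d_j}\,x_t$ assigned to slot $i$. Define $\bar X_i$ and $\hat X_i$ in the same way from the predictions. The encoder can form $X_i$ without any model. The decoder can form $\hat X_i$ from the observations of earlier slots.

Put $I_0=nB/T$. The load $\frac12\|X_i-\bar X_i\|^2$ is a sum of $n$ independent terms, one per signal. Each level of a signal falls in slot $i$ with probability at most $1/T$, independently of the signal's path. By (6) and Lemma 1, the load has mean at most $(1+2\delta)I_0$. Its variance is at most

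$$\frac1T\sum_{t,j}\mathrm E[c_{tj}^2]\le\frac CT\sum_t\big(L_{Q_t}(x_t)+1\big)^2\le\frac{C\kappa T}{n}\,I_0^2 .$$

By Chebyshev's inequality, all loads are at most $(1+3\delta)I_0$, except with probability $C\kappa T^2/(n\delta^2)$. By Markov's inequality, the sum in (7) is at most $\delta^2I_0$, except with probability $2T/(n\delta^2)$. Since $T$ is polynomial in $\ln(e/\sigma)/\delta$, the hypothesis on $n$ makes each probability at most $p/3$. Outside these events, the triangle inequality gives

$$\tfrac12\|X_i-\hat X_i\|^2\le I:=(1+3\delta)^2I_0\quad\text{for every }i.\tag{8}$$

*Step 4: the code.* In each slot, apply Lemma 2 with budget $I$, error $p/(6T)$, and fresh randomness. The lemma applies because $I\ge n/T$. The decoder treats its outputs as the observations $O_{tj}$.

Couple this experiment to the ideal one, using the same start times, bridges, and sampling times. If the two agree before slot $i$ and (8) holds in that slot, their next observations can be made equal except with probability $p/(6T)$. The experiments therefore disagree with probability at most $2p/3+p/3$.

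The message has at most $(1+\delta)^2(1+3\delta)^2nB$ nats. Running the construction with $\delta/20$ gives the stated length. It uses at most $n^2H$ denoiser calls and $2T$ applications of Lemma 2, each in dimension at most $nN$. ∎

### DENOISING ERROR ACROSS SCALES

To prove Lemma 1, write $s_*=\sigma^{-2}$ and

$$h_s=\int e^{\langle z-x,\Xi_s\rangle-s\|z-x\|^2/2}\,Q(dz),\qquad\Lambda_s=-\ln h_s .$$

Then $h_s$ is a positive martingale with mean one. It is the ratio of the densities of $Q*\mathcal N(0,\mathrm{Id}/s)$ and $\mathcal N(x,\mathrm{Id}/s)$ at $Y_s$. Thus $\Lambda_s$ is a submartingale on $[s_0,s_*]$, with $\mathrm E[\Lambda_{s_0}]\ge0$ and $\mathrm E[\Lambda_{s_*}]=L$.

Let $\mathcal E_s$ be defined like $\mathcal E$ with upper limit $s$. Itô's formula gives

$$\Lambda_s-\Lambda_{s_0}=\mathcal E_s-\mathcal M_s,\qquad \mathcal M_s=\int_{s_0}^s\langle f_Q(Y_v,v)-x,\,d\Xi_v\rangle .$$

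The quadratic variation of $\mathcal M_s$ is $2\mathcal E_s$. Stop when $\mathcal E_s$ reaches a constant, take expectations, and let the constant grow. This gives $\mathrm E[\mathcal E]\le L$, and then $\mathrm E[\mathcal M_{s_*}^2]\le2L$.

For the second moment, use

$$\mathcal E\le(\Lambda_{s_*})_++(\Lambda_{s_0})_-+|\mathcal M_{s_*}| .$$

Markov's inequality gives $\Pr(\Lambda_s\le-a)\le e^{-a}$. So the middle term has second moment at most 2, and the first has mean at most $L+1$.

Now $\Lambda_{s_*}$ is a concave function of the Gaussian vector $\Xi_{s_*}$. Marginals of log-concave functions are log-concave [20], so $G(a)=\Pr(\Lambda_{s_*}\ge a)$ is log-concave. Since $G(-1)\ge1/2$ and $G(4L+4)\le1/4$,

$$G\big(-1+j(4L+5)\big)\le2^{-j}\qquad(j\ge1).$$

Hence the first term has second moment at most $C(L+1)^2$. ∎

### SENDING A GAUSSIAN OBSERVATION

To prove Lemma 2, we take noisy periodic one-bit measurements, related to those of [3]. We convey them with nested polar codes, as in [21], and average them into a Gaussian vector. Polar codes were used for channel simulation in [22], and random rotations were used to make quantization noise nearly Gaussian in [23].

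*Facts about polarization.* Consider $J=2^k$ independent uses of a symmetric binary-input channel with uniform inputs and capacity $\mathsf C$ bits. Let $U_1,\dots,U_J$ be Arıkan's invertible transform of the inputs [24]. Let $\pi_i$ be the probability that $U_i=0$ given the channel outputs and $U_1,\dots,U_{i-1}$. Put $z_i=2\,\mathrm E\sqrt{\pi_i(1-\pi_i)}$.

- **(P1)** The $\pi_i$ can be computed successively in $O(J\log J)$ operations. Guessing $U_i$ from $\pi_i$ fails with probability at most $z_i$. Degrading the channel cannot decrease $z_i$ [21], [24].
- **(P2)** For an absolute $\beta\in(0,1)$, at least $J\mathsf C-O(J^{1-\beta})$ indices have $z_i\le J^{-4}$, and at least $J(1-\mathsf C)-O(J^{1-\beta})$ have $z_i\ge1-J^{-4}$ [25], [26].

We recall why the constants in (P2) do not depend on the channel. For a random index, $z_i$ results from $k$ fair steps, each sending $z$ either to $z^2$ or into $[z\sqrt{2-z^2},\,2z-z^2]$. Each step shrinks $\mathrm E\sqrt{z(1-z)}$ by an absolute factor below one [25]. So, for small $c$, after all but $\lfloor ck\rfloor$ steps one of $z$ and $1-z^2$ is below $2^{-2ck}$, except with probability $O(2^{-ck})$. In each remaining step, one branch takes this quantity to at most its square and the other at most doubles it. A bounded number of squarings leaves it below $J^{-4}$, and these occur except with probability exponentially small in $k$. The two counts then follow from conservation of entropy.

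*Step 1: soft bits.* Let $\vartheta=3/5$ and $F=1-\sqrt{1-\vartheta^2}=1/5$. For a small absolute $c$, choose $\rho$ between $\frac12(c\delta p)^2$ and $(c\delta p)^2$ so that

$$J=\frac{2(1+\delta)I}{F\rho}$$

is a power of two. Put $\lambda^2=\rho/(2I)$ and $r=\lambda^2\|X-\hat X\|^2\le\rho$. Let $\mathbf e$ be the unit vector along $X-\hat X$, or any unit vector if $r=0$.

The two ends share independent standard Gaussian vectors $g_j$ and uniform phases $\phi_j$, for $j\le J$. Modulo $2\pi$, set

$$a_j=\lambda\langle g_j,X\rangle+\phi_j,\qquad \hat a_j=\lambda\langle g_j,\hat X\rangle+\phi_j .$$

Then $\hat a_j$ is uniform and independent of $g_j$. Also $a_j=\hat a_j+\sqrt r\,\zeta_j$, where $\zeta_j=\langle g_j,\mathbf e\rangle$. Under the *ideal law*, bits $b_j\in\{\pm1\}$ are drawn conditionally independently with means $\vartheta\sin a_j$.

Put $\vartheta_r=\vartheta e^{-r/2}$. Let $\mathcal W_r$ be the symmetric channel with input $b$ and output density $(1+b\vartheta_r\sin a)/2\pi$. The pairs $(b_j,a_j)$ are independent uses of $\mathcal W_0$ with uniform inputs, and the pairs $(b_j,\hat a_j)$ are such uses of $\mathcal W_r$. Increasing $r$ degrades the channel by adding Gaussian noise to the phase.

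With $\psi$ a uniform phase, the capacity in nats is

$$\mathsf c(r)=\mathrm E\big[(1+\vartheta_r\sin\psi)\ln(1+\vartheta_r\sin\psi)\big].$$

Differentiating and integrating by parts gives

$$-\mathsf c'(r)=\frac12\,\mathrm E\Big[\frac{\vartheta_r^2\cos^2\psi}{1+\vartheta_r\sin\psi}\Big]=\frac{1-\sqrt{1-\vartheta_r^2}}2\le\frac F2.\tag{9}$$

*Step 2: conveying the bits.* Define the disjoint sets

$$\mathcal F=\{i:z_i(\mathcal W_0)\ge1-J^{-4}\},\qquad\mathcal G=\{i:z_i(\mathcal W_\rho)\le J^{-4}\}.$$

They depend only on the parameters and form part of the code's description.

The encoder generates $U_1,\dots,U_J$ in order. For $i\in\mathcal F$ it uses a shared fair bit. Otherwise it samples from the ideal conditional law given the phases $(a_j)$ and the earlier bits. Inverting the transform gives $(b_j)$. By Jensen's inequality, $\mathrm E|\pi_i-\frac12|\le\frac12\sqrt{1-z_i^2}\le J^{-2}$ for $i\in\mathcal F$. So the joint law of $(g_j,\phi_j,b_j)_{j\le J}$ is within total variation $1/J$ of the ideal law.

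The encoder sends the $U_i$ with $i\notin\mathcal F\cup\mathcal G$, and $3\log_2J$ shared random parity checks of $U$. By (P2) and (9), the length in nats is at most

$$JF\rho/2+O(J^{1-\beta})\le(1+2\delta)I .$$

The inequality uses $J=O(I/(\delta p)^2)$ and the hypothesis on $I$.

The decoder now knows every $U_i$ outside $\mathcal G$, but it does not know $r$. It runs successive decoding for each $r'\in\{0,\rho/J^2,2\rho/J^2,\dots,\rho\}$. If the channel were $\mathcal W_{r'}$, that run would fail with probability at most $J^{-3}$, by (P1). For the grid point nearest $r$, the laws of the $J$ channel uses differ in total variation by at most $J|r-r'|\le1/J$.

Some wrong candidate passes the parity checks with probability at most $(J^2+1)/J^3$. Thus, up to total variation $O(1/J)$, the decoder holds bits with the ideal law. We work under that law from here on.

*Step 3: from bits to a Gaussian.* Let $\psi_j=\hat a_j$ if $b_j=1$, and $\psi_j=\hat a_j+\pi$ otherwise. Relative to the product of the uniform and Gaussian laws, $(\psi_j,g_j)$ has density $1+\vartheta\sin(\psi_j+\sqrt r\,\zeta_j)$. Define the bounded weights

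$$w_j=\frac{\vartheta\cos\psi_j}{1+\vartheta\sin\psi_j},$$

and let $\omega=e^{-r/2}$. Gaussian integration and the integral evaluated in (9) give

$$\mathrm E[\sin\psi_j]=\frac{\vartheta\omega}2,\quad \mathrm E[w_j\zeta_j]=F\omega\sqrt r,\quad \mathrm E[w_j^2]=F+O(r),\quad \mathrm E[w_j^2\zeta_j^2]=F+O(r).\tag{10}$$

Let $\hat\omega$ be $\frac{2}{\vartheta J}\sum_j\sin\psi_j$, clipped to $[e^{-\rho/2},1]$. Then $\mathrm E|\hat\omega-\omega|=O(J^{-1/2})$. With a fresh Gaussian vector $Z'$, the decoder computes

$$S=\frac{\sum_jw_jg_j}{\hat\omega\sqrt{JF}},\qquad v=\frac{\sum_jw_j^2}{\hat\omega^2JF},\qquad S'=S+\sqrt{(1+\delta-v)_+}\,Z' ,$$

and outputs $\hat X+S'/\sqrt{1+\delta}$. Put $\mu=\sqrt{JFr}=\sqrt{1+\delta}\,\|X-\hat X\|$. It remains to show that $S'$ is close in law to $\mathcal N(\mu\mathbf e,(1+\delta)\mathrm{Id})$.

Let $\xi=(JF)^{-1/2}\sum_j(w_j\zeta_j-F\omega\sqrt r)$. Then

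$$\langle S,\mathbf e\rangle-\mu=\xi/\hat\omega+\mu(\omega/\hat\omega-1).$$

A standardized sum of $J$ independent copies of a variable can be coupled to a standard Gaussian with mean absolute difference at most $J^{-1/2}$ times the standardized third absolute moment [27]. Together with (10) and $J\ge1/\rho$, this gives a standard Gaussian $\xi'$, coupled only to the pairs $(\psi_j,\zeta_j)$, such that

$$\mathrm E\big|\langle S,\mathbf e\rangle-\mu-\xi'\big|=O(\sqrt\rho),\qquad\mathrm E|v-1|=O(\sqrt\rho).\tag{11}$$

Condition on these pairs and on $\xi'$. The parts of the $g_j$ orthogonal to $\mathbf e$ are still independent standard Gaussians. So if $v\le1+\delta$, the part of $S'$ orthogonal to $\mathbf e$ is exactly $\mathcal N(0,(1+\delta)\mathrm{Id})$. Its component along $\mathbf e$ is independent of that part and has law $\mathcal N(\langle S,\mathbf e\rangle,1+\delta-v)$.

Compare this with the product law that has the same Gaussian orthogonal part and has $\mathcal N(\mu+\xi',\delta)$ along $\mathbf e$. The total variation distance is

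$$O\Big(\frac{|\langle S,\mathbf e\rangle-\mu-\xi'|}{\sqrt\delta}+\frac{|v-1|}{\delta}\Big).$$

This bound is trivially valid when $v>1+\delta$ as well. Averaged over $\xi'$, the comparison law is exactly $\mathcal N(\mu\mathbf e,(1+\delta)\mathrm{Id})$.

By (11), the total error is $O(\sqrt\rho/\delta+1/J)$, which is at most $p$ for small $c$. The running time is $O(Jd+J^3\log J)$, and $J$ is polynomial in $I$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

## HOW MUCH DOES BLINDNESS COST?

We now specialize Theorem 2 to sparse signals and compare it with the best informed code.

### THEOREM 3

*(a) If $n\ge\big(\log_2(2N/\varepsilon)/p\big)^C$, there is a blind code that achieves $(\varepsilon,p)$ with at most*

$$B_*+K\big(4+\tfrac12\log_2\Gamma\big)$$

*bits per signal. Encoding and decoding take time polynomial in $n$ and $N$.*

*(b) If $\varepsilon^2\le1/(16\Gamma)$, every code that achieves $(\varepsilon,1/2)$ uses at least $B_*-4K$ bits per signal. This holds for every $n$, with unlimited computation, even if the encoder knows the bases.*

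In the notation of [1], let $R$ be the rate per nonzero coefficient and $R_0=K^{-1}\log_2\binom NK$. Part (a) gives squared error $256\,\Gamma\,2^{-2(R-R_0)}$. At any fixed sparsity ratio, this has the form of the informed baseline in [1], with a constant additive rate penalty.

### PROOF OF THEOREM 3

*(a)* Let $Q$ choose a uniform support of size $K$ and fill it with independent $\mathcal N(0,1/K)$ entries. Let $Q_t$ be its image under $V_t$.

Its denoiser is efficient. In the sparsifying coordinates, put $w_i=\exp\big(s^2y_i^2/(2(s+K))\big)$. Then

$$f_Q(y,s)_i=\frac{s\,y_i}{s+K}\cdot\frac{w_i\,e_{K-1}\big((w_j)_{j\ne i}\big)}{e_K(w)},$$

where $e_k$ is the $k$th elementary symmetric polynomial. Each of these polynomials takes $O(NK)$ operations to evaluate.

To bound (5), keep only one mixture component whose support contains that of $u_t$. The Gaussian relative entropy formula gives

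$$L_{Q_t}(x_t)\le\ln\binom NK+\frac K2\ln\Big(1+\frac1{K\sigma^2}\Big)+\frac12\Big(\frac{\|u_t\|^2+K\sigma^2}{1/K+\sigma^2}-K\Big).$$

The last term is at most zero. Apply Theorem 2 with failure probability $p/2$, with $\kappa=1$, and with

$$\sigma^2=\frac{\varepsilon^2}{80K\Gamma},\qquad B=\ln\binom NK+\frac K2\ln\frac{81\Gamma}{\varepsilon^2},\qquad\delta=\frac K{2B}.$$

Both $1/\delta$ and $\ln(e/\sigma)$ are $O(\log(2N/\varepsilon))$, so the batch is large enough. The rate is $B+K/2$ nats. This is within the stated bound because $\log_29+1/(2\ln2)<4$.

Given $u_t+\sigma Z_t$, let $\hat u_t$ keep its $K$ largest entries in magnitude, and output $V_t\hat u_t$. Since $\hat u_t$ is a nearest $K$-sparse vector,

$$\|\hat u_t-u_t\|^2\le2\sigma\langle\hat u_t-u_t,Z_t\rangle .$$

It follows that $\|\hat u_t-u_t\|^2\le8\sigma^2G_t$, where $G_t=\max_{|S|=K}\|(Z_t)_S\|^2$. Moreover,

$$\mathrm E[e^{G_t/4}]\le\binom NK2^{K/2}\le e^{3K\Gamma/2}.$$

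Hence $\sum_tG_t\le10nK\Gamma$, except with probability $e^{-n}\le p/2$. On that event the average squared error is at most $80\sigma^2K\Gamma=\varepsilon^2$.

*(b)* Take every $V_t$ to be the identity. Draw the $u_t$ independently, each with a uniform support of size $K$ and independent entries uniform on $\{a:\frac1{2\sqrt K}\le|a|\le\frac1{\sqrt K}\}$. This distribution has density $\sqrt K$.

For one such entry $a$, define

$$g(z)=\frac{\mathrm E[e^{-K(a-z)^2/\varepsilon^2}]}{\sqrt\pi\,\varepsilon},\qquad g_0(z)=e^{-Kz^2/\varepsilon^2}.$$

Both functions are at most 1. Let $\chi=e^{-1/(16\varepsilon^2)}\le K/(eN)$. If $|z|\le1/(4\sqrt K)$, the Gaussian tail bound gives $g(z)\le\chi$. Otherwise $g_0(z)\le\chi$. So for every $z\in\mathbb R^N$, summing over supports gives

$$\mathrm E[e^{-K\|u_t-z\|^2/\varepsilon^2}]\le\frac{(\sqrt\pi\,\varepsilon)^K}{\binom NK}\prod_{i=1}^N\big(g(z_i)+g_0(z_i)\big)\le\frac{(\sqrt\pi\,\varepsilon\,e^{1/e})^K}{\binom NK}.$$

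By Markov's inequality, a fixed reconstruction of the batch has average squared error at most $\varepsilon^2$ with probability at most

$$\Big[\binom NK^{-1}\big(\sqrt\pi\,\varepsilon\,e^{1+1/e}\big)^K\Big]^n\le2^{-n(B_*-3K)}.$$

Once its randomness is fixed, a code with $b$ bits per signal has at most $2^{nb}$ reconstructions. Success with probability $1/2$ therefore requires $b\ge B_*-3K-1/n\ge B_*-4K$. ∎

## CONCLUSIONS—WHAT DOES A BATCH BUY?

When signals are coded together, the additive rate penalty anticipated in [1] is compatible with polynomial-time decoding, and no distribution on the signals is needed. Ordinary quantization attains the order of (1) once the signals receive random gains. More generally, an encoder with no signal model can approach the code length that the decoder's model assigns to the batch, provided that the model's denoiser can be computed and no one signal dominates the cost.

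These are complexity guarantees, and their constants and exponents are large. Both encoders mix different signals. The encoder of Theorem 2 also processes its measurements jointly, unlike the distributed encoders considered in [1]. We have not determined whether the term $\frac12\log_2\Gamma$ is necessary, or whether a polynomial-time blind code can attain the order of (1) for a single arbitrary sparse signal.

## REFERENCES

[1] V.K. Goyal, A.K. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Processing Mag.*, vol. 25, no. 2, 2008.

[2] A.D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, no. 1, 1976.

[3] P.T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, vol. 58, no. 3, 2012.

[4] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inform. Theory*, vol. 63, no. 6, 2017.

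[5] R. Saab, R. Wang, and Ö. Yılmaz, "From compressed sensing to compressed bit-streams: Practical encoders, tractable decoders," *IEEE Trans. Inform. Theory*, vol. 64, no. 9, 2018.

[6] P.T. Boufounos, L. Jacques, F. Krahmer, and R. Saab, "Quantization and compressive sensing," in *Compressed Sensing and Its Applications*. Birkhäuser, 2015.

[7] M. Bakshi, S. Jaggi, S. Cai, and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," arXiv:1207.2335, 2012.

[8] F. Krzakala, M. Mézard, F. Sausset, Y.F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 021005, 2012.

[9] D.L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inform. Theory*, vol. 59, no. 11, 2013.

[10] G.J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, no. 2, 1996.

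[11] A.K. Fletcher, S. Rangan, and V.K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Processing*, vol. 60, no. 11, 2012.

[12] A. Joseph and A.R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, 2014.

[13] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, no. 3, 2010.

[14] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Processing*, vol. 58, no. 9, 2010.

[15] K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[16] E.J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, 2006.

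[17] C.T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, no. 11, 2018.

[18] L. Theis, T. Salimans, M.D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[19] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inform. Theory*, vol. 56, no. 8, 2010.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[21] S.B. Korada and R.L. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inform. Theory*, vol. 56, no. 4, 2010.

[22] S.M. Sriramu, R. Barsz, E. Polito, and A.B. Wagner, "Fast channel simulation via error-correcting codes," in *Proc. NeurIPS*, 2024.

[23] S. Kobus, L. Theis, and D. Gündüz, "Gaussian channel simulation with rotated dithered quantization," in *Proc. IEEE Int. Symp. Information Theory*, 2024.

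[24] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inform. Theory*, vol. 55, no. 7, 2009.

[25] V. Guruswami and P. Xia, "Polar codes: Speed of polarization and polynomial gap to capacity," *IEEE Trans. Inform. Theory*, vol. 61, no. 1, 2015.

[26] J. Błasiok, V. Guruswami, P. Nakkiran, A. Rudra, and M. Sudan, "General strong polarization," *J. ACM*, vol. 69, no. 2, 2022.

[27] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, no. 4, 2010.
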